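\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Constrained Optimization with the Optimized Gradient Method: The Exact Cost of Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A simple way to impose a convex constraint on the optimized gradient method (OGM) is to project each extrapolated point. Xia, Du, Jiang, Poor and Ren studied this scheme and suggested that the projection does not slow it down. We determine its worst case exactly. For a convex objective with an $L$-Lipschitz gradient and an initial point at distance $R$ from a minimizer, the largest possible error after $N$ iterations is the unconstrained value $LR^2/(2\theta_N^2)$ multiplied by an explicit continued fraction $K_N$, which decreases from $4/3$ to about $1.1303$. The same formula holds for the proximal OGM of Taylor, Hendrickx and Glineur, whose worst case was known only numerically and for which the best proved factor was about $1.29$. The bound is attained with a single linear equality constraint, and no correction built from past projection residuals can improve it. On the other hand, nothing is lost when the initial point is feasible and the gradient vanishes at the minimizer. The proofs treat the projections as impulses acting on the unconstrained dynamics and need no computer assistance.
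\end{abstract}

\begin{IEEEkeywords}
Constrained optimization, optimized gradient method, proximal method, Lyapunov analysis, exact worst-case rate.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:introduction}

Many problems in signal processing and machine learning ask for the minimum of a smooth convex function $f$ over a closed convex set $C$. More generally, one minimizes $F=f+h$, where $h$ is a convex regularizer. In large dimensions these problems are usually solved by momentum methods \cite{Nesterov1983,BeckTeboulle2009}, which need one gradient and one projection or proximal step per iteration.

Without constraints, the best worst-case guarantee belongs to the optimized gradient method (OGM). It was found numerically in \cite{DroriTeboulle2014} and in closed form in \cite{KimFessler2016}. If $\nabla f$ is $L$-Lipschitz and the initial point is at distance $R$ from a minimizer, its error after $N$ iterations is at most $LR^2/(2\theta_N^2)$, where $\theta_N\sim N/\sqrt2$. No deterministic first-order method does better in large dimensions \cite{Drori2017}.

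In their dynamical systems study of projected methods, Xia \emph{et al.} \cite[Example~3]{Xia2024} considered the following projected OGM:
\begin{equation}
\label{eqn:plain}
\begin{aligned}
x_k&=y_{k-1}-\tfrac1L\nabla f(y_{k-1}),\\
y_k&=P_C\big[x_k+\mu_k(x_k-x_{k-1})-\tfrac{\lambda_k}{L}\nabla f(y_{k-1})\big].
\end{aligned}
\end{equation}
This is OGM with one projection inserted and nothing else changed. Their theory concerns convergence to the Karush--Kuhn--Tucker set and gives no rate. In discussing a convex experiment with the standard OGM parameters, they suggest that the projection does not slow convergence, because it is nonexpansive.

Nonexpansiveness cannot settle this matter. The Lyapunov function of a momentum method couples position and velocity, and projecting the position alone may increase it, as pointed out in \cite{LiLestasNagahara2025}. Indeed, numerical evidence in \cite[Sec.~4.3]{THG2017} indicates that OGM fails to converge if the proximal step is applied to $x_k$. We therefore ask the following question. \emph{Does \eqref{eqn:plain} keep the accelerated rate, and exactly how much does the projection cost?}

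Several constrained versions of optimized methods have been studied. In \cite{THG2017}, Taylor, Hendrickx and Glineur introduced the proximal OGM, which adds to \eqref{eqn:plain} a correction proportional to the previous projection residual. It has since been used in image reconstruction \cite{Fessler2020}. By solving semidefinite programs, they observed a gap of about $12\%$ between its worst case and that of OGM. In \cite{BokAltschuler2025}, Bok and Altschuler proved a rate for this corrected method, within a factor of about $1.29$ of the optimal one. Theirs is the closest result to ours and, to our knowledge, the best proved bound. In \cite{OptISTA}, a different method called OptISTA was shown to attain the minimax rate $LR^2/(2(\theta_N^2-1))$ for composite problems. All its proximal step sizes depend on $N$, and it may evaluate gradients outside $C$. For strongly convex objectives, projected and proximal methods that keep the unconstrained rates were designed in \cite{LiLestasNagahara2025,ProxITEM}. The corrected Nesterov scheme of \cite{THG2017} was analyzed in \cite{WangPeypouquet2026}, and conjectured exact rates for unconstrained OGM and for variants of Nesterov's method were proved in \cite{Peppy2026}. We know of no earlier rate for \eqref{eqn:plain} and of no formula for the worst case of the proximal OGM.

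We show that both schemes have the exact worst-case error
\begin{equation}
\label{eqn:main}
K_N\,\frac{LR^2}{2\theta_N^2},\qquad
K_N=\cfrac{1}{1-\cfrac{\rho_1^2}{1-\cfrac{\rho_2^2}{\ddots\ \cfrac{\rho_{N-1}^2}{1-\rho_N^2}}}},
\end{equation}
where $\rho_k=\theta_{k-1}/(2\theta_k)$ for $k<N$ and $\rho_N=\theta_{N-1}/\theta_N$. Our contributions are the following.
\begin{itemize}
\item We prove the upper bound \eqref{eqn:main} for composite problems and for a family of schemes that joins \eqref{eqn:plain} to the proximal OGM. Thus plain projection preserves acceleration, and the factor $1.29$ for the corrected method is replaced by $\lim_N K_N\approx1.1303$.
\item For every $N$, we construct a problem in $\mathbb R^{N+1}$ on which \eqref{eqn:main} is attained. It also shows that no correction formed from past projection residuals can lower the worst case. The bound remains sharp for compact sets and feasible initial points.
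\item We bound the loss in terms of $\langle\nabla f(y_*),y_0-y_*\rangle$, where $y_*$ is a minimizer and $y_0\in C$. In particular, the suggestion of \cite{Xia2024} is correct when the minimizer is interior, as it is in their convex experiment.
\end{itemize}

Section~\ref{sec:notation} fixes the notation and defines the schemes. The matching upper and lower bounds are proved in Section~\ref{sec:analysis} and applied to projected schemes in Section~\ref{sec:appl}. Section~\ref{sec:numerical} lists numerical values, and Section~\ref{sec:conclusion} concludes.

\section{Basic Concepts and Notation}
\label{sec:notation}

We work in $\mathbb R^m$ with the Euclidean norm. For a nonempty closed convex set $C$, we write $P_C$ for the projection and $\mathcal I_C$ for the indicator function. The proximal map of a proper closed convex function $h$ is characterized by
\[
y=\prox_{\eta h}(w)\iff (w-y)/\eta\in\partial h(y),\qquad \eta>0.
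\]
If $h=\mathcal I_C$, then $\prox_{\eta h}=P_C$ and $\partial h(y)$ is the normal cone to $C$ at $y$.

\begin{assumption}
\label{asp:main}
The following conditions hold:
\begin{itemize}
\item $f:\mathbb R^m\to\mathbb R$ is convex and has an $L$-Lipschitz gradient;
\item $h:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex;
\item $F=f+h$ has a minimizer $y_*$.
\end{itemize}
\end{assumption}

We write $F_*=F(y_*)$ and $R=\|y_0-y_*\|$. Since $-\nabla f(y_*)\in\partial h(y_*)$, the function
\[
G(p):=h(p)-h(y_*)+\langle\nabla f(y_*),p-y_*\rangle
\]
is nonnegative. We also use the standard inequality \cite[Theorem~2.1.5]{Nesterov2004}
\begin{equation}
\label{eqn:Q}
Q(y',y):=f(y')-f(y)-\langle\nabla f(y),y'-y\rangle-\tfrac1{2L}\|\nabla f(y')-\nabla f(y)\|^2\ge0 .
\end{equation}

Fix a horizon $N\ge1$. The OGM parameters are $\theta_0=1$ and the positive roots of
\begin{equation}
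\label{eqn:theta}
\theta_k^2-\theta_k=\theta_{k-1}^2\quad(1\le k<N),\qquad \theta_N^2-\theta_N=2\theta_{N-1}^2,
\end{equation}
together with $\mu_k=(\theta_{k-1}-1)/\theta_k$ and $\lambda_k=\theta_{k-1}/\theta_k$. Note that $\mu_1=0$.

\begin{definition}
Let $\omega\in[0,1]$ and $\eta_k=1+\lambda_k+\omega\mu_k$. Starting from $x_0=y_0\in\mathbb R^m$ and $\xi_0=0$, the scheme $\mathrm{POGM}_\omega$ computes, for $k=1,\dots,N$,
\begin{equation}
\label{eqn:scheme}
\begin{aligned}
x_k&=y_{k-1}-\tfrac1L\nabla f(y_{k-1}),\\
w_k&=x_k+\mu_k(x_k-x_{k-1})-\tfrac{\lambda_k}L\nabla f(y_{k-1})+\tfrac{\omega\mu_k}L\,\xi_{k-1},\\
y_k&=\prox_{\eta_kh/L}(w_k),\qquad \xi_k=L(w_k-y_k)/\eta_k .
\end{aligned}
\end{equation}
\end{definition}

For $\omega=0$ and $h=\mathcal I_C$ this is \eqref{eqn:plain}. For $\omega=1$ it is the proximal OGM of \cite{THG2017}.

Define the weights $a_k=2\theta_k$ for $0\le k<N$ and $a_N=\theta_N$. Let $A_k=a_0+\dots+a_k$ and $A_{-1}=0$. By \eqref{eqn:theta} and induction,
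\begin{equation}
\label{eqn:A}
A_k=a_k\theta_k,\qquad A_{k-1}=a_k(\theta_k-1)\qquad(0\le k\le N).
\end{equation}
The numbers $\rho_k$ in \eqref{eqn:main} therefore satisfy
\begin{equation}
\label{eqn:rho}
\rho_k=\frac{\theta_{k-1}}{a_k}=\frac{\theta_k-1}{a_{k-1}},\qquad
\rho_k^2=\begin{cases}\frac14(1-1/\theta_k),&1\le k<N,\\[2pt] \frac12(1-1/\theta_N),&k=N.\end{cases}
\end{equation}
The continued fraction is defined by the backward recursion
\begin{equation}
\label{eqn:c}
c_{N+1}=1,\qquad c_k=\frac1{1-\rho_k^2c_{k+1}}\quad(k=N,\dots,1),\qquad K_N:=c_1 .
\end{equation}

\begin{lemma}
\label{lemma:K}
We have $1<c_k<2$ for $1\le k\le N$. The sequence $\{K_N\}$ is strictly decreasing, and $K_1=4/3$.
\end{lemma}
\begin{proof}
By \eqref{eqn:rho} and backward induction, $0<\rho_k^2c_{k+1}<1/2$. This gives the first claim. Now increase the horizon from $N$ to $N+1$, and mark the new quantities with primes. Then $\rho_k'=\rho_k$ for $k<N$ and $\theta_N'<\theta_N$, so
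\[
(\rho_N')^2c_{N+1}'<\tfrac12(1-1/\theta_N')<\rho_N^2c_{N+1}.
\]
Since each step of \eqref{eqn:c} is increasing, $c_1'<c_1$. For $N=1$ we have $\theta_1=2$ and $\rho_1=1/2$.
\end{proof}

We write $K_\infty=\lim_{N\to\infty}K_N$.

\section{From Projection Impulses to Exact Rates}
\label{sec:analysis}

After a translation and a division of $f$ and $h$ by $L$, we may assume that $y_*=0$ and $L=1$. Put $g_k=\nabla f(y_k)$ and $b_k=\theta_{k-1}+\theta_k$, and let $x_{k+1}=y_k-g_k$ also for $k=N$. The update of $y_k$ in \eqref{eqn:scheme} is equivalent to the inclusion
\begin{equation}
\label{eqn:implicit}
\begin{aligned}
y_k&=x_k+\mu_k(x_k-x_{k-1})-\lambda_kg_{k-1}-d_k/\theta_k,\\
d_k&=b_k\xi_k+\omega(\theta_{k-1}-1)(\xi_k-\xi_{k-1}),\qquad \xi_k\in\partial h(y_k).
\end{aligned}
\end{equation}
The points $y_k$ do not change if a linear function $\langle v,\cdot\rangle$ is moved from $f$ to $h$. Indeed, \eqref{eqn:implicit} is preserved when $g_{k-1},x_k,\xi_k$ are replaced by $g_{k-1}-v,\ x_k+v,\ \xi_k+v$ for all $k\ge1$, because $b_k/\theta_k=1+\lambda_k$ and $\theta_0=1$. We take $v=\nabla f(y_*)$ and subtract constants. In the lemmas and proofs below we may thus assume
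\begin{equation}
\label{eqn:normal}
L=1,\quad y_*=0,\quad f(0)=0,\quad\nabla f(0)=0,\quad h=G\ge0,\quad h(0)=0 .
\end{equation}

For $0\le k\le N$ define
\[
z_k=\theta_ky_k-(\theta_k-1)x_k,\qquad \tilde z_{k+1}=z_k-a_kg_k .
\]
Then $z_0=y_0$. Multiplying the first line of \eqref{eqn:implicit} by $\theta_k$ gives
\begin{equation}
\label{eqn:impulse}
z_k=\tilde z_k-d_k\qquad(1\le k\le N),
\end{equation}
while \eqref{eqn:A} gives
\begin{equation}
\label{eqn:position}
A_kx_{k+1}-A_{k-1}x_k=a_kz_k-A_kg_k\qquad(0\le k\le N).
\end{equation}
For $k<N$, the right-hand side of \eqref{eqn:position} equals $a_k(z_k+\tilde z_{k+1})/2$. The scheme therefore describes a particle with position $A_{k-1}x_k$ and velocity $z_k$. It moves under the constant force $-g_k$ for a time $a_k$ and then receives the impulse $-d_{k+1}$ from the constraint. We must find how much energy these impulses can add.

\subsection{Results on the Energy of the Impulses}

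The initial kinetic energy plus the total change caused by the impulses is
\[
V:=\frac12\|y_0\|^2+\frac12\sum_{k=1}^N\big(\|z_k\|^2-\|\tilde z_k\|^2\big).
\]
Our first lemma is the known Lyapunov argument for OGM \cite{KimFessler2016,ParkParkRyu2023} with the impulses left in place. Keeping the unconstrained weights on the inequalities for $f$ is also the starting point of \cite{BokAltschuler2025}.

\begin{lemma}
\label{lemma:energy}
We have $\theta_N^2f(y_N)\le V$. Equality holds if $\tilde z_{N+1}=0$, $Q(0,y_k)=0$ for $0\le k\le N$, and $Q(y_{k-1},y_k)=0$ for $1\le k\le N$.
\end{lemma}
\begin{proof}
Let $\varphi_k=f(y_k)-\frac12\|g_k\|^2=Q(y_k,0)\ge0$. Expanding \eqref{eqn:Q}, we find
\begin{equation}
\label{eqn:twoQ}
Q(0,y_k)=\langle g_k,x_{k+1}\rangle-\varphi_k,\qquad
Q(y_{k-1},y_k)=\varphi_{k-1}-\varphi_k+\langle g_k,x_{k+1}-x_k\rangle .
\end{equation}
Add these with weights $a_k$ and $A_{k-1}$, the second being absent for $k=0$. By \eqref{eqn:position},
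\begin{equation}
\label{eqn:step}
\begin{aligned}
A_k\varphi_k-A_{k-1}\varphi_{k-1}&\le\langle g_k,a_kz_k-A_kg_k\rangle\\
&=\tfrac12\|z_k\|^2-\tfrac12\|\tilde z_{k+1}\|^2+\big(\tfrac12a_k^2-A_k\big)\|g_k\|^2 .
\end{aligned}
\end{equation}
The last coefficient is $0$ for $k<N$ and $-A_N/2$ for $k=N$. Summing over $k$ gives $A_Nf(y_N)\le V-\frac12\|\tilde z_{N+1}\|^2$, with equality if the quantities \eqref{eqn:twoQ} vanish. Finally, $A_N=\theta_N^2$.
\end{proof}

To bound $V$ we eliminate the gradients. Since $x_k=y_{k-1}-g_{k-1}$ and $g_{k-1}=(z_{k-1}-\tilde z_k)/a_{k-1}$, we obtain from \eqref{eqn:rho} that
\begin{equation}
\label{eqn:eliminate}
z_k=\theta_ky_k-(\theta_k-1)y_{k-1}+\rho_k(z_{k-1}-\tilde z_k)\qquad(1\le k\le N).
\end{equation}
We compare $z_k$ with the velocity of a trajectory without impulses that starts from a reference point $p\in\dom h$ and then visits $y_1,\dots,y_N$. Set $\bar y_0=p$ and $\bar y_k=y_k$ for $k\ge1$, and define
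\begin{equation}
\label{eqn:u}
u_0=p,\qquad u_k=\theta_k\bar y_k-(\theta_k-1)\bar y_{k-1}+\rho_k(u_{k-1}-u_k)\qquad(1\le k\le N).
\end{equation}
Let $\zeta_0=y_0-p$, and let $\zeta_k=u_k-z_k$ for $k\ge1$.

\begin{lemma}
\label{lemma:riccati}
The following identity holds:
\[
V=\frac12\|y_0\|^2+\frac{K_N-1}2\|y_0-p\|^2-\sum_{k=1}^N\langle d_k,u_k\rangle-\sum_{k=1}^N\frac1{2c_k}\Big\|\frac{\zeta_k}{\rho_k}-c_k\zeta_{k-1}\Big\|^2 .
\]
\end{lemma}
\begin{proof}
Subtracting \eqref{eqn:eliminate} from \eqref{eqn:u} gives $\zeta_k=\rho_k(\zeta_{k-1}+\tilde z_k-u_k)$ for $k\ge2$. For $k=1$ it gives
\[
\zeta_1=(\theta_1-1)\zeta_0+\rho_1(-\zeta_0+\tilde z_1-u_1),
\]
which is the same formula because $\theta_1-1=2\rho_1$. Thus $\tilde z_k-u_k=\zeta_k/\rho_k-\zeta_{k-1}$ for all $k\ge1$. Expanding around $u_k$ and using \eqref{eqn:impulse}, we get
\[
\|z_k\|^2-\|\tilde z_k\|^2=\|\zeta_k\|^2-\|\zeta_k/\rho_k-\zeta_{k-1}\|^2-2\langle d_k,u_k\rangle .
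\]
Since $1/c_k=1-\rho_k^2c_{k+1}$, completing the square yields
\[
\|\zeta_k\|^2-\Big\|\frac{\zeta_k}{\rho_k}-\zeta_{k-1}\Big\|^2
=(c_k-1)\|\zeta_{k-1}\|^2-(c_{k+1}-1)\|\zeta_k\|^2-\frac1{c_k}\Big\|\frac{\zeta_k}{\rho_k}-c_k\zeta_{k-1}\Big\|^2 .
\]
Sum over $k$ and use $c_{N+1}=1$.
\end{proof}

It remains to estimate $\sum_k\langle d_k,u_k\rangle$. The key fact is that $u_k$ extrapolates $y_k$ away from an average of all earlier points. The resulting sign pattern is that of the Zames--Falb multipliers used in \cite{Lessard2016}, here with time-varying coefficients.

\begin{lemma}
\label{lemma:work}
For every $\omega\in[0,1]$, we have $\sum_{k=1}^N\langle d_k,u_k\rangle\ge\theta_N^2h(y_N)-h(p)$.
\end{lemma}
\begin{proof}
Solving \eqref{eqn:u} gives $u_k=\sum_{i=0}^kU_{ki}\bar y_i$ with $\sum_iU_{ki}=1$. Put $r_k=\rho_k/(1+\rho_k)\in(0,1)$. Since $\theta_k-1=\rho_ka_{k-1}$, the coefficients satisfy $U_{00}=1$ and
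\[
U_{kk}=\frac{\theta_k}{1+\rho_k},\qquad U_{k,k-1}=r_k(U_{k-1,k-1}-a_{k-1}),\qquad U_{ki}=r_kU_{k-1,i}\quad(i<k-1).
\]
Hence $0<U_{kk}\le\theta_k\le a_k$, and $U_{ki}\le0$ for $i<k$. We set $U_{ki}=0$ for $i>k$.

By the formula for $d_k$ in \eqref{eqn:implicit}, we have $\sum_k\langle d_k,u_k\rangle=\sum_k\langle\xi_k,\sum_iM_{ki}\bar y_i\rangle$, where
\[
M_{ki}=\big(b_k+\omega(\theta_{k-1}-1)\big)U_{ki}-\omega(\theta_k-1)U_{k+1,i}
\]
and the last term is omitted for $k=N$. We have $\omega(\theta_k-1)\le b_k$, and $U_{k+1,i}=r_{k+1}U_{ki}$ for $i<k<N$. It follows that $M_{ki}\le0$ for $i\ne k$ and that $\sum_iM_{ki}\ge0$. The subgradient inequality for $\xi_k\in\partial h(y_k)$, applied at $0$ and at the points $\bar y_i$, gives
\[
\Big\langle\xi_k,\sum_iM_{ki}\bar y_i\Big\rangle
=\Big(\sum_iM_{ki}\Big)\langle\xi_k,y_k\rangle+\sum_{i\ne k}(-M_{ki})\langle\xi_k,y_k-\bar y_i\rangle
\ge\sum_iM_{ki}h(\bar y_i).
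\]
When we sum over $k$, the terms containing $\omega$ cancel. Therefore
\[
\sum_{k=1}^N\langle d_k,u_k\rangle\ge\sum_{k=1}^Nb_k\ell_k,\qquad \ell_k:=\sum_iU_{ki}h(\bar y_i).
\]
The numbers $\ell_k$ obey \eqref{eqn:u} with $h(\bar y_k)$ in place of $\bar y_k$. Multiplying that recursion by $a_k$, we get
\[
a_k\ell_k+\theta_{k-1}(\ell_k-\ell_{k-1})=A_kh(\bar y_k)-A_{k-1}h(\bar y_{k-1}).
\]
Summing over $1\le k\le N$, with $\ell_0=h(p)$ and $A_0=2$, we obtain
\begin{equation}
\label{eqn:ell}
\sum_{k=1}^Nb_k\ell_k=A_Nh(y_N)-h(p)-(a_N-\theta_N)\ell_N .
\end{equation}
Since $a_N=\theta_N$, the proof is complete.
\end{proof}

\begin{theorem}
\label{theorem:upper}
Let Assumption~\ref{asp:main} hold, and let $N\ge1$ and $\omega\in[0,1]$. For every $p\in\dom h$, the output of $\mathrm{POGM}_\omega$ satisfies
\begin{equation}
\label{eqn:general}
\theta_N^2\big(F(y_N)-F_*\big)\le\frac L2\|y_0-y_*\|^2+\frac{(K_N-1)L}2\|y_0-p\|^2+G(p).
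\end{equation}
In particular,
\begin{equation}
\label{eqn:upper}
F(y_N)-F_*\le K_N\frac{LR^2}{2\theta_N^2}.
\end{equation}
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lemma:energy}--\ref{lemma:work} and undo the normalization \eqref{eqn:normal}. For \eqref{eqn:upper}, take $p=y_*$.
\end{proof}

\subsection{A Worst-Case Problem with One Linear Constraint}

We now build a problem on which every inequality above is an equality. The constraint will be a hyperplane. The motion normal to it is dictated by Lemma~\ref{lemma:riccati}, which requires $\zeta_k=\rho_kc_k\zeta_{k-1}$. The motion along it must be chosen so that the gradients come from a smooth convex function.

We begin with the normal motion. Define
\[
H_0=2,\qquad H_k=\tfrac12c_kH_{k-1}\quad(1\le k\le N),\qquad H_{N+1}=H_N,\qquad D_k=H_{k-1}-H_k .
\]
By Lemma~\ref{lemma:K}, $0<D_k<H_k$ for $1\le k\le N$, and $D_{N+1}=0$. From \eqref{eqn:rho} and \eqref{eqn:c} we get
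\[
H_{k-1}=2H_k-2\rho_k^2c_{k+1}H_k=2H_k-(1-1/\theta_k)H_{k+1},
\]
both for $k<N$ and for $k=N$. Equivalently,
\begin{equation}
\label{eqn:D}
D_k=D_{k+1}+H_{k+1}/\theta_k=H_k-(1-1/\theta_k)H_{k+1}\qquad(1\le k\le N).
\end{equation}
The normal components of the gradients will be $\gamma_0=D_1/2$ and $\gamma_k=-H_{k+1}/A_k$ for $1\le k\le N$. By \eqref{eqn:A} and \eqref{eqn:D},
\begin{equation}
\label{eqn:gamma}
\sum_{j<k}a_j\gamma_j=D_k\quad(1\le k\le N+1),\qquad
\delta_i:=\gamma_{i+1}-\gamma_i=\frac{D_{i+1}}{A_i}>0\quad(1\le i<N).
\end{equation}
In particular, $\gamma_1<\dots<\gamma_N<0<\gamma_0$.

For the motion along the hyperplane, put $\alpha=\sqrt{H_1/D_1}$ and $T_i=A_N-A_i$, and define
\begin{equation}
\label{eqn:E}
E_1=0,\qquad E_{i+1}=E_i+\alpha^2\theta_i(D_i+D_{i+1})+D_{i+1}\qquad(1\le i<N).
\end{equation}
Convexity of the objective will reduce to the following scalar inequality.

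\begin{lemma}
\label{lemma:scalar}
For $1\le j<k\le N$,
\begin{equation}
\label{eqn:scalar}
E_k\sum_{i=j}^{k-1}\delta_i\le E_{j+1}\delta_j\Lambda_{jk},\qquad\Lambda_{jk}:=1+\frac{T_j^2-T_{k-1}^2}{a_jT_j},
\end{equation}
with equality if $k=j+1$.
\end{lemma}
\begin{proof}
The case $k=j+1$ is immediate. Let $n=k-j-1\ge1$, so that $N\ge3$. For $1\le i<N$, the ratio $\theta_i/\theta_{i-1}=(1-1/\theta_i)^{-1/2}$ is at most $\theta_1=(1+\sqrt5)/2$. Hence
\begin{equation}
\label{eqn:increments}
\frac12<\theta_i-\theta_{i-1}=\frac{\theta_i}{\theta_i+\theta_{i-1}}\le\frac1{\theta_1}\le\frac{\theta_{i-1}}{\theta_i},\qquad\text{and}\qquad\frac1{\theta_1}<\frac23 .
\end{equation}
We also have $2<\theta_2<2.2$ and $\theta_3>2.5$.

We first bound $E_k$. Since $H_{i+1}\ge D_{i+1}$, \eqref{eqn:D} gives $D_i\ge(1+1/\theta_i)D_{i+1}$. For $2\le i<N$, it follows from \eqref{eqn:increments} that
\[
\theta_{i-1}(D_{i-1}+D_i)\ge\theta_{i-1}(1+1/\theta_i)(D_i+D_{i+1})\ge\theta_i(D_i+D_{i+1}).
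\]
The increments in \eqref{eqn:E} are therefore positive and nonincreasing. As $E_1=0$, we conclude that
\begin{equation}
\label{eqn:Ebound}
E_k\le\frac{k-1}jE_{j+1}.
\end{equation}

Next we bound the sum. For $1\le i\le N-2$, \eqref{eqn:D} and \eqref{eqn:gamma} give
\[
\frac{\delta_{i+1}}{\delta_i}=\frac{\theta_{i+1}-1}{\theta_{i+1}+H_{i+2}/D_{i+2}} .
\]
We claim that this is at most $i/(i+2)$. For $i\ge2$, use $H_{i+2}>D_{i+2}$ and $\theta_{i+1}\le i+1$, the latter by \eqref{eqn:increments}. For $i=1$, \eqref{eqn:D} and $H_4\ge H_3/2$ give $D_3\le0.7H_3$, so the ratio is at most $1.2/(2.2+10/7)<1/3$. Thus $\delta_i\le\delta_j\,j(j+1)/(i(i+1))$ for $i\ge j$, and
\[
\sum_{i=j}^{k-1}\delta_i\le\delta_j\frac{(j+1)(k-j)}k .
\]
Together with \eqref{eqn:Ebound} and $k\ge n+2$, this yields
\begin{equation}
\label{eqn:left}
\frac{E_k\sum_{i=j}^{k-1}\delta_i}{E_{j+1}\delta_j}\le(n+1)\Big(1+\frac n{jk}\Big)\le1+n+\frac nj\cdot\frac{n+1}{n+2}.
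\end{equation}

Finally we bound $\Lambda_{jk}$ from below. With $B=T_j-T_{k-1}=2(\theta_{j+1}+\dots+\theta_{k-1})$,
\[
\Lambda_{jk}=1+\frac B{a_j}\Big(1+\frac{T_{k-1}}{B+T_{k-1}}\Big).
\]
By \eqref{eqn:increments}, $\theta_j\le5j/3$ and $B/a_j\ge n+n(n+1)/(4\theta_j)$. Moreover, $B\le2n\theta_{k-1}$ and $T_{k-1}\ge\theta_N\ge\sqrt2\,\theta_{k-1}$, so $B\le\frac32nT_{k-1}$. Therefore
\begin{equation}
\label{eqn:right}
\Lambda_{jk}\ge1+n\Big(1+\frac{3(n+1)}{20j}\Big)\Big(1+\frac2{3n+2}\Big)\ge1+n+\frac nj\cdot\frac{9n^2+21n+52}{20(3n+2)} .
\end{equation}
Comparing \eqref{eqn:left} with \eqref{eqn:right}, we need only $9n^3-21n^2-6n+64\ge0$. This polynomial equals $46$ at $n=1$ and $40$ at $n=2$, and $9n^3\ge21n^2+6n$ for $n\ge3$.
\end{proof}

The objective in the next theorem is a smoothed maximum of linear functions, in the spirit of the unconstrained lower bound of \cite{Drori2017}.

\begin{theorem}
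\label{theorem:lower}
For all $N\ge1$ and $L,R>0$, there exist a convex function $f$ on $\mathbb R^{N+1}$ with an $L$-Lipschitz gradient, a hyperplane $C$, a minimizer $y_*$ of $f$ on $C$, and a point $y_0$ with $\|y_0-y_*\|=R$, such that for $h=\mathcal I_C$ and every $\omega\in[0,1]$ the output of $\mathrm{POGM}_\omega$ satisfies
\[
F(y_N)-F_*=K_N\frac{LR^2}{2\theta_N^2}.
\]
\end{theorem}
\begin{proof}
By scaling, let $L=R=1$. Take an orthonormal basis $e,e_0,e_1,\dots,e_{N-1}$, and set $C=e^\perp$ and $y_0=e$. For $0\le k\le N$ define
\begin{equation}
\label{eqn:g}
g_k=\gamma_k(e-\alpha e_0)+\sum_{i=1}^{N-1}\beta_i\chi_{ik}e_i,\qquad
\beta_i=\sqrt{\frac{2E_{i+1}\delta_iT_i}{T_{i-1}}},\qquad
\chi_{ik}=\begin{cases}0,&k<i,\\-1/a_i,&k=i,\\1/T_i,&k>i.\end{cases}
\end{equation}
By \eqref{eqn:gamma}, $\sum_ka_kg_k=0$, so $S=\conv\{g_0,\dots,g_N\}$ contains $0$. Let
\begin{equation}
\label{eqn:f}
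f(y)=\max_{g\in S}\big\{\langle g,y\rangle-\tfrac12\|g\|^2\big\}.
\end{equation}
This function is convex, and its gradient $\nabla f=P_S$ is $1$-Lipschitz. Also $f(0)=0$ and $\nabla f(0)=0$, so \eqref{eqn:normal} holds with $y_*=0$.

Run \eqref{eqn:scheme} with the vectors \eqref{eqn:g} in place of the gradients. We shall compute the trajectory and then check that $g_k=\nabla f(y_k)$, so that it is the true trajectory. The identities \eqref{eqn:impulse}, \eqref{eqn:position} and \eqref{eqn:eliminate} are algebraic and may be used in the meantime.

\emph{1) The trajectory.} Write $q_k=A_{k-1}x_k$. Since $y_0=e$ and $y_k\perp e$ for $k\ge1$, the definition of $\gamma_k$ and \eqref{eqn:A} give
\begin{equation}
\label{eqn:vertical}
\langle q_k,e\rangle=H_k,\qquad\langle z_k,e\rangle=-H_k/a_k\qquad(1\le k\le N).
\end{equation}
Every $\xi_k$, and hence every $d_k$, is a multiple of $e$. Thus $P_Cz_k=P_C\tilde z_k=-\sum_{j<k}a_jP_Cg_j$. For $1\le k\le N$ and $1\le i<N$ this means
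\[
\langle z_k,e_0\rangle=\alpha D_k,\qquad
\langle z_k,e_i\rangle=\begin{cases}0,&k\le i,\\ \beta_iT_{k-1}/T_i,&k>i.\end{cases}
\]
By \eqref{eqn:position}, $P_C(q_{k+1}-q_k)=\theta_kP_C(z_k+z_{k+1})$ for $0\le k<N$, where $q_0=0$ and $P_Cz_0=0$. In particular $\langle q_1,e_0\rangle=\alpha D_1=H_1/\alpha$. Summing these increments, and using \eqref{eqn:E} and $2\theta_k=T_{k-1}-T_k$, we obtain for $1\le k\le N$
\begin{equation}
\label{eqn:q}
\langle q_k,e-\alpha e_0\rangle=-E_k,\qquad
\langle q_k,e_i\rangle=\begin{cases}0,&k\le i,\\ \frac12\beta_ia_i\Lambda_{ik},&k>i.\end{cases}
\end{equation}
At the last step, $P_C\tilde z_{N+1}=-P_C\sum_ja_jg_j=0$ and $\langle\tilde z_{N+1},e\rangle=-H_N/a_N+a_NH_N/A_N=0$. Hence
\begin{equation}
\label{eqn:terminal}
\tilde z_{N+1}=0,\qquad q_{N+1}-q_N=a_N\tilde z_{N+1}=0 .
\end{equation}

\emph{2) The gradients.} For $1\le k\le N$ and $0\le j\le N$, \eqref{eqn:g} and \eqref{eqn:q} give
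\[
X_{kj}:=\langle q_k,g_k-g_j\rangle=E_k(\gamma_j-\gamma_k)+\frac12\sum_{i=1}^{k-1}\beta_i^2a_i\Lambda_{ik}\Big(\frac1{T_i}-\chi_{ij}\Big).
\]
We claim that
\begin{equation}
\label{eqn:X}
X_{kj}\ge0\qquad\text{and}\qquad X_{k,k-1}=0 .
\end{equation}
All terms of the sum are nonnegative, and those with $i<j$ vanish. If $j=0$ or $j\ge k$, then $\gamma_j\ge\gamma_k$, so $X_{kj}\ge0$. Also $X_{10}=0$ because $E_1=0$. If $1\le j<k$, the term $i=j$ equals $\beta_j^2\Lambda_{jk}T_{j-1}/(2T_j)=E_{j+1}\delta_j\Lambda_{jk}$. Therefore
\[
X_{kj}\ge E_{j+1}\delta_j\Lambda_{jk}-E_k\sum_{i=j}^{k-1}\delta_i,
\]
with equality for $j=k-1$. Lemma~\ref{lemma:scalar} now proves \eqref{eqn:X}.

For $0\le k<N$ and all $j$, it follows that
\[
A_k\langle y_k-g_k,g_k-g_j\rangle=X_{k+1,j}-X_{k+1,k}\ge0 .
\]
For $k=N$, the left-hand side equals $X_{Nj}\ge0$ by \eqref{eqn:terminal}. These inequalities say that $g_k=P_S(y_k)=\nabla f(y_k)$ for $0\le k\le N$.

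\emph{3) The final error.} By \eqref{eqn:f}, $\varphi_k=\langle g_k,x_{k+1}\rangle$. Hence \eqref{eqn:twoQ} and \eqref{eqn:X} give $Q(0,y_k)=0$ and $Q(y_{k-1},y_k)=\langle g_{k-1}-g_k,x_k\rangle=0$. With \eqref{eqn:terminal}, Lemma~\ref{lemma:energy} yields $\theta_N^2f(y_N)=V$.

Take $p=0=P_Cy_0$. Applying $P_C$ to \eqref{eqn:eliminate} shows that $P_Cz_k$ solves \eqref{eqn:u}, so $u_k=P_Cz_k$. Consequently $\langle d_k,u_k\rangle=0$, and \eqref{eqn:vertical} gives $\zeta_k=(H_k/a_k)e$. The last formula also holds for $k=0$. Thus
\[
\zeta_k=\frac{c_ka_{k-1}}{2a_k}\zeta_{k-1}=\rho_kc_k\zeta_{k-1}\qquad(1\le k\le N),
\]
and Lemma~\ref{lemma:riccati} gives $V=K_N/2$.
\end{proof}

\section{Application to Constrained Optimization}
\label{sec:appl}

Theorems~\ref{theorem:upper} and~\ref{theorem:lower} show that \eqref{eqn:main} is the exact worst case of $\mathrm{POGM}_\omega$ in every dimension $m\ge N+1$. We now draw the consequences for the two ends of the family.

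\subsection{Schemes with Plain Projection}

\textbf{\emph{Example 1}: Compact sets and feasible initial points.} In \cite{Xia2024} the set $C$ is compact and trajectories start in $C$. The problem of Theorem~\ref{theorem:lower} has neither property, so one might hope to avoid the loss by projecting $y_0$ first. This does not help in the worst case.

\begin{corollary}
\label{corollary:feasible}
Let $N\ge1$ and $\omega\in[0,1]$. Consider all problems on $\mathbb R^{N+2}$ that satisfy Assumption~\ref{asp:main} with $h=\mathcal I_C$, where $C$ is compact and $y_0\in C\setminus\{y_*\}$. The supremum of $(F(y_N)-F_*)/(LR^2)$ over these problems equals $K_N/(2\theta_N^2)$.
\end{corollary}
\begin{proof}
The upper bound is \eqref{eqn:upper}. Let $f$, $e$ and $y_k$ be as in the proof of Theorem~\ref{theorem:lower}. For $\varepsilon,\kappa>0$, define on $\mathbb R^{N+1}\times\mathbb R$
\[
\hat f(y,\tau)=f(y)+\kappa\tau,\qquad \hat C=\{(y,\tau):\varepsilon|\langle e,y\rangle|\le\tau\}\cap\mathbb B,\qquad\hat y_0=(e,\varepsilon),
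\]
where $\mathbb B$ is a closed ball about the origin that contains $\hat y_0$ and the points $(y_k,0)$, $k\ge1$. Then $\hat y_0\in\hat C$, and the origin minimizes $\hat f$ on $\hat C$.

Insert the points $\hat y_k=(y_k,0)$, $k\ge1$, into the equations in \eqref{eqn:implicit} and solve successively for the vectors $\hat\xi_k$. By the invariance noted after \eqref{eqn:implicit}, they have the form $\hat\xi_k=(\nu_ke,\nu_k'-\kappa)$ with scalars $\nu_k,\nu_k'$ independent of $\kappa$. For $(y,\tau)\in\hat C$,
\[
\langle\hat\xi_k,(y,\tau)-\hat y_k\rangle\le\big(|\nu_k|/\varepsilon+\nu_k'-\kappa\big)\tau .
\]
For large $\kappa$ this is nonpositive for all $1\le k\le N$, so $\hat\xi_k$ is normal to $\hat C$ at $\hat y_k$. The points $\hat y_k$ are then the iterates of the scheme. The final error is $K_N/(2\theta_N^2)$, and $R^2=1+\varepsilon^2$. Let $\varepsilon\downarrow0$.
\end{proof}

\textbf{\emph{Example 2}: Interior minimizers.} In the last construction, the gradient at the minimizer has a large component along $y_0-y_*$. Some such component is necessary for any loss.

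\begin{corollary}
\label{corollary:interior}
Let Assumption~\ref{asp:main} hold with $h=\mathcal I_C$ and $y_0\in C$. For every $\omega\in[0,1]$,
\[
f(y_N)-f(y_*)\le\frac{LR^2}{2\theta_N^2}+\frac{\langle\nabla f(y_*),y_0-y_*\rangle}{\theta_N^2}.
\]
\end{corollary}
\begin{proof}
Take $p=y_0$ in \eqref{eqn:general}.
\end{proof}

If $\nabla f(y_*)=0$, the scheme \eqref{eqn:plain} therefore keeps the guarantee of OGM exactly, however often the projection is active along the way.

\textbf{\emph{Example 3}: Iterations without a horizon.} The horizon enters \eqref{eqn:scheme} only through the last step. The scheme is often run indefinitely without that special step, and it then remains accelerated.

\begin{corollary}
Let Assumption~\ref{asp:main} hold and $\omega\in[0,1]$. Run \eqref{eqn:scheme} with $\theta_k^2-\theta_k=\theta_{k-1}^2$ for all $k\ge1$. Then
\[
F(y_k)-F_*\le K_\infty\frac{LR^2}{2\theta_k^2}\le\frac{2K_\infty LR^2}{(k+2)^2}\qquad(k\ge1).
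\]
\end{corollary}
\begin{proof}
Fix an index $N\ge1$. Repeat the proof of Theorem~\ref{theorem:upper} with $p=0$, $a_N=2\theta_N$ and $\rho_N=\theta_{N-1}/a_N$. Then \eqref{eqn:A} and the first identity in \eqref{eqn:rho} still hold, and $A_N=2\theta_N^2$. Lemma~\ref{lemma:riccati} holds with the new value of $c_1$ in place of $K_N$. This value is a truncation of the continued fraction $K_{N'}$ for every $N'>N$, so it is at most $K_\infty$.

The last coefficient in \eqref{eqn:step} now vanishes for all $k$. Summing up to $N-1$ and up to $N$ gives $\frac12\|z_N\|^2\le V$ and $A_N\varphi_N+\frac12\|\tilde z_{N+1}\|^2\le V$. Hence
\[
2\theta_N^2f(y_N)=A_N\varphi_N+\tfrac14\|z_N-\tilde z_{N+1}\|^2\le A_N\varphi_N+\tfrac12\|\tilde z_{N+1}\|^2+\tfrac12\|z_N\|^2\le2V,
\]
which is the inequality of Lemma~\ref{lemma:energy}. Since $h\ge0$, we have $\ell_N\le U_{NN}h(y_N)\le\theta_Nh(y_N)$. Thus \eqref{eqn:ell} still gives the inequality of Lemma~\ref{lemma:work}. The first bound follows, and the second uses $\theta_k\ge(k+2)/2$.
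\end{proof}

\subsection{Schemes with Corrections}

The proximal OGM feeds back one particular multiple of the last projection residual. It is natural to look for better coefficients or to use a longer memory. By a \emph{corrected scheme} we mean any iteration with $x_k$ as in \eqref{eqn:plain} and
\[
y_k=P_C[w_k],\qquad w_k=x_k+\mu_k(x_k-x_{k-1})-\tfrac{\lambda_k}L\nabla f(y_{k-1})+\sum_{j=1}^{k-1}\sigma_{kj}(w_j-y_j).
\]
The scalars $\sigma_{kj}$ may depend on $N$ and on everything observed so far.

\begin{corollary}
Over all constrained problems satisfying Assumption~\ref{asp:main} and all initial points at distance $R$ from a minimizer, every corrected scheme has worst-case error at least $K_NLR^2/(2\theta_N^2)$. Hence the uncorrected scheme \eqref{eqn:plain} is worst-case optimal in this class for every $N$.
\end{corollary}
\begin{proof}
On the problem of Theorem~\ref{theorem:lower}, every residual $w_j-y_j$ is a multiple of $e$ and is annihilated by the linear map $P_C$. All corrected schemes therefore produce the same iterates. Theorem~\ref{theorem:upper} gives the matching upper bound for \eqref{eqn:plain}.
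\end{proof}

\begin{remark}
For $N=1$, \eqref{eqn:main} equals the minimax value $LR^2/(2(\theta_N^2-1))$ of \cite{OptISTA}. For $N\ge2$ it is strictly larger. Indeed, $K_2>1.16$ while $\theta_2^2/(\theta_2^2-1)<1.15$, and for $N\ge3$ we have $K_N>1/(1-\rho_1^2)>1.10$ while $\theta_N^2/(\theta_N^2-1)<1.09$. Thus no corrected scheme is minimax optimal for $N\ge2$. OptISTA lies outside this class because its gradients are not evaluated at the projected points.
\end{remark}

\section{Numerical Illustration}
\label{sec:numerical}

The values in this section are rounded evaluations of the formulas above. Table~\ref{tab:values} lists $K_N$ and, for each method, the quantity $LR^2$ divided by the worst-case error. The continued fraction settles quickly at $K_\infty\approx1.1303$. Since $1/K_\infty\approx0.885$, the guarantee of OGM is asymptotically about $11.5\%$ below that of its projected versions. This is consistent with the gap of about $12\%$ reported in \cite{THG2017}. For a small target error, projection raises the worst-case number of iterations by the factor $\sqrt{K_\infty}\approx1.063$.

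\begin{table}[ht]
\centering
\caption{The factor $K_N$ and reciprocal worst-case errors for $L=R=1$}
\label{tab:values}
\begin{tabular}{l|ccccc}
\hline
$N$&1&2&3&4&5\\
\hline
$K_N$&1.3333&1.1645&1.1382&1.1325&1.1310\\
OGM without constraints, $2\theta_N^2$&8.00&16.16&26.53&39.09&53.80\\
OptISTA, $2(\theta_N^2-1)$&6.00&14.16&24.53&37.09&51.80\\
$\mathrm{POGM}_\omega$, $2\theta_N^2/K_N$&6.00&13.87&23.31&34.51&47.57\\
\hline
\end{tabular}
\end{table}

For $N=3$, the problem of Theorem~\ref{theorem:lower} has the following iterates and gradients in the basis $e,e_0,e_1,e_2$:
\[
\begin{aligned}
y_0&=(1,\,0,\,0,\,0),&g_0&=(0.4309,\,-0.4952,\,0,\,0),\\
y_1&=(0,\,0.8013,\,0,\,0),&g_1&=(-0.1382,\,0.1588,\,-0.1840,\,0),\\
y_2&=(0,\,0.5668,\,0.3717,\,0),&g_2&=(-0.0590,\,0.0678,\,0.0742,\,-0.0615),\\
y_3&=(0,\,0.4112,\,0.2900,\,0.1187),&g_3&=(-0.0428,\,0.0492,\,0.0742,\,0.0741).
\end{aligned}
\]
The final error is $\langle g_3,y_3\rangle-\frac12\|g_3\|^2\approx0.0429\approx1/23.31$, as in the table.

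\section{Conclusion}
\label{sec:conclusion}

We have determined the exact cost of projecting the optimized gradient method. With or without the correction of the proximal OGM, the worst-case error after $N$ iterations is $K_N$ times that of the unconstrained method, and no other feedback of projection residuals does better. The continued fraction $K_N$ measures the energy that the impulses of a flat constraint can add to the trajectory. Our results concern convex objectives and exact gradients, and the matching examples have dimension growing with $N$. The exact rate in a fixed dimension and the effect of compressed gradients on this rate remain open.

\begin{thebibliography}{99}

\bibitem{Nesterov1983}
Y.~Nesterov, ``A method of solving a convex programming problem with convergence rate $O(1/k^2)$,'' \emph{Sov. Math. Dokl.}, vol.~27, no.~2, pp. 372--376, 1983.

\bibitem{BeckTeboulle2009}
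A.~Beck and M.~Teboulle, ``A fast iterative shrinkage-thresholding algorithm for linear inverse problems,'' \emph{SIAM J. Imaging Sci.}, vol.~2, no.~1, pp. 183--202, 2009.

\bibitem{DroriTeboulle2014}
Y.~Drori and M.~Teboulle, ``Performance of first-order methods for smooth convex minimization: A novel approach,'' \emph{Math. Program.}, vol. 145, pp. 451--482, 2014.

\bibitem{KimFessler2016}
D.~Kim and J.~A. Fessler, ``Optimized first-order methods for smooth convex minimization,'' \emph{Math. Program.}, vol. 159, pp. 81--107, 2016.

\bibitem{Drori2017}
Y.~Drori, ``The exact information-based complexity of smooth convex minimization,'' \emph{J. Complexity}, vol.~39, pp. 1--16, 2017.

\bibitem{Xia2024}
Z.~Xia, J.~Du, C.~Jiang, H.~V. Poor, and Y.~Ren, ``Constrained optimization with compressed gradients: A dynamical systems perspective,'' arXiv:2407.18469, 2024.

\bibitem{LiLestasNagahara2025}
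M.~Li, I.~Lestas, and M.~Nagahara, ``First-order projected algorithms with the same linear convergence rate bounds as their unconstrained counterparts,'' arXiv:2503.13965, 2025.

\bibitem{THG2017}
A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur, ``Exact worst-case performance of first-order methods for composite convex optimization,'' \emph{SIAM J. Optim.}, vol.~27, no.~3, pp. 1283--1313, 2017.

\bibitem{Fessler2020}
J.~A. Fessler, ``Optimization methods for magnetic resonance image reconstruction: Key models and optimization algorithms,'' \emph{IEEE Signal Process. Mag.}, vol.~37, no.~1, pp. 33--40, 2020.

\bibitem{BokAltschuler2025}
J.~Bok and J.~M. Altschuler, ``Optimized methods for composite optimization: A reduction perspective,'' arXiv:2506.23756, 2025.

\bibitem{OptISTA}
U.~Jang, S.~Das~Gupta, and E.~K. Ryu, ``Computer-assisted design of accelerated composite optimization methods: OptISTA,'' arXiv:2305.15704, 2023.

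\bibitem{ProxITEM}
M.~Upadhyaya, D.~Berg~Thomsen, A.~Dieuleveut, and A.~B. Taylor, ``An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit,'' arXiv:2605.22929, 2026.

\bibitem{WangPeypouquet2026}
Z.~Wang and J.~Peypouquet, ``Accelerated backward forward method for convex optimization,'' arXiv:2604.26420, 2026.

\bibitem{Peppy2026}
J.~J. Suh, T.~Yoon, E.~D.~H. Nguyen, B.~Ying, and S.~Ma, ``Peppy: An AI-assisted workflow for tight convergence analysis of optimization algorithms,'' arXiv:2609.35762, 2026.

\bibitem{Nesterov2004}
Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Boston, MA: Kluwer, 2004.

\bibitem{ParkParkRyu2023}
C.~Park, J.~Park, and E.~K. Ryu, ``Factor-$\sqrt2$ acceleration of accelerated gradient methods,'' \emph{Appl. Math. Optim.}, vol.~88, 2023.

\bibitem{Lessard2016}
L.~Lessard, B.~Recht, and A.~Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.}, vol.~26, no.~1, pp. 57--95, 2016.

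\end{thebibliography}

\end{document}
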